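\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\E{\mathbf E}
\def\M{\mathcal M}
\def\X{\mathcal X}
\def\Reg{\mathcal O}
\def\R{\mathbb R}
\def\Min{\mathtt{Min}}
\def\Risk{\mathtt{Risk}}
\def\mass{\mathtt{mass}}
\def\pr{\mathtt{pr}}
\def\jet{\mathtt{jet}}

\begin{document}

\title{\Large \bf Oracle Risk without Continuity Conditions \\
for Manifold Learning on Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trosset and Priebe showed that Isomap-based semisupervised decision rules on dense random dot product graphs approach the risk of an oracle, assuming that their raw stress embeddings converge and that the limit avoids the discontinuities of the loss. We construct explicit randomized rules that need no convergence assumption on any support manifold. For partial graph embedding on almost every closed manifold of dimension $p\ge2$, they need no continuity assumption either. If, in addition, the embedding dimension $d$ is at most $p$, then the risks converge uniformly over all measurable action functions and all losses with values in $[0,1]$. The expected degree may diverge arbitrarily slowly. We also show that the uniform result fails for every procedure if one drops randomization, diverging degree, $p\ge2$, or $d\le p$.
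\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Inference about a few vertices of a network can benefit from observing many others. In a random dot product graph (RDPG, \cite{YS}), each vertex carries an unobserved vector, and inner products of these vectors determine the edge probabilities. If the vectors lie on a low-dimensional manifold, then auxiliary vertices reveal its geometry.

Athreya et al.\ \cite{ATPP} considered latent positions on a curve, and Trosset et al.\ \cite{TGTP} learned an unknown curve by Isomap \cite{isomap}. Trosset and Priebe \cite{TP} treated manifolds of any dimension and general decision problems. Their main result \cite[Theorem~8]{TP}, the strongest on this problem known to us, says that the risk of a semisupervised rule converges to that of an oracle who knows the manifold and the latent positions. It has two hypotheses:
\begin{itemize}
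\item[(H1)] the raw stress embeddings converge as the auxiliary sample grows;
\item[(H2)] the limit almost surely avoids the discontinuities of the loss, regarded as a function of the embedding.
\end{itemize}
Neither is verified in \cite{TP}, and the authors ask for practical conditions that imply (H2). Their theorem concerns dense graphs, and holds along a subsequence whose tuning parameters depend on the unknown manifold.

We make the rules robust to outliers and add a vanishing Gaussian perturbation to the dissimilarities. Our main result, Theorem~\ref{thm:risk}, then gives the following along the full sequence, whenever the expected degree diverges.
\begin{enumerate}
\item For every manifold and all three embedding strategies of \cite{TP}, (H1) is unnecessary.
\item For partial graph embedding, latent positions with a joint density, and almost every closed manifold of dimension $p\ge2$, (H2) is unnecessary too.
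\item If, moreover, the embedding dimension is at most $p$, then the risks converge uniformly over all decision problems with losses in $[0,1]$.
\end{enumerate}
Corollary~\ref{cor:practical} gives a practical condition for (H2) that applies to the original rules, and Theorem~\ref{thm:sharp} shows that our restrictions on degree and dimension cannot be removed.

The main difficulty is that the Riemannian distances among $n$ points have only $np$ degrees of freedom. For large $n$ they occupy a null set of matrices, so facts about almost every dissimilarity matrix say nothing about them. We show that deforming the manifold moves the distances, and the directions of the connecting geodesics, independently of one another.

Section~\ref{rdpg} describes the model and Section~\ref{infer} the rules. Section~\ref{converge} contains the convergence analysis, and Section~\ref{discuss} states what remains open. The deformation argument is in Appendix~A.

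\section{Random Dot Product Graphs}
\label{rdpg}

A closed set has {\em positive reach}\/ if, for some $R>0$, every point $u$ within distance $R$ of it has a unique nearest point $\pr(u)$ in it. Compact smooth submanifolds of $\R^q$, with or without boundary, have this property.

\begin{defn}[admissible support]
A set $\M\subset\R^q$ is admissible if it is compact and connected, has positive reach, spans $\R^q$, and satisfies $x^\top y\in[0,1]$ for all $x,y\in\M$. We write $\Delta_\infty(x,y)$ for the infimum of the lengths of paths in $\M$ from $x$ to $y$.
\end{defn}

\begin{defn}[augmented RDPG]
Fix $n\ge2$ and an admissible $\M$. Draw primary positions $\ell=(\ell_1,\ldots,\ell_n)$ from a distribution $J$ on $\M^n$. Independently, draw i.i.d.\ auxiliary positions $m_1,\ldots,m_N$ from a distribution $P$ with support $\M$. Given the positions, join each pair of vertices independently with probability $\rho_N$ times the inner product of their positions.
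\end{defn}

The dimension $q$ and the sparsity factor $\rho=\rho_N\in(0,1]$ are known. Expected degrees are of order $g=N\rho$. The model in \cite{TP} has $\rho=1$.

Some of our conclusions hold outside a negligible set of manifolds. The next definition is in the spirit of prevalence \cite{HSY}. A manifold is {\em closed}\/ if it is compact and has no boundary.

\begin{defn}[almost every manifold]
\label{def:ae}
Let $\M_0$ be an admissible closed $C^\infty$ manifold of dimension $p$ whose inner products lie in $(0,1)$. Enumerate the monomial vector fields on $\R^q$ as $\psi_1,\psi_2,\ldots$. Let $c_i>0$ satisfy $\sum_i c_i\|\psi_i\|_{C^r(\M_0)}<\infty$ for every $r$, and be so small that
\[
\iota_t(x)=x+\sum_i t_i\psi_i(x)
\]
embeds $\M_0$ with admissible image $\M_t$ for every $t\in T=\prod_i[-c_i,c_i]$. Give $T$ the product of the uniform distributions. A statement holds for almost every $\M$ of dimension $p$ if, for every such $\M_0$ and $(c_i)$, it holds for $\M_t$ for almost every $t$.
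\end{defn}

Thus an arbitrarily small random deformation of any $\M_0$ satisfies the statement with probability one.

\section{Restricted Inference on RDPGs}
\label{infer}

Fix an embedding dimension $d$. Identify symmetric hollow $n\times n$ matrices with $\R^b$, where $b=n(n-1)/2$. Let $S\subset\R^b$ be the closed cone of distance matrices of $n$ points in $\R^d$. The raw stress minimizers for $\Delta\in\R^b$ form the set $\Min(\Delta)$ of points of $S$ nearest to $\Delta$. Write $\Delta(\ell)=[\Delta_\infty(\ell_r,\ell_s)]$.

Our rules have tuning parameters $h=h_N$ and $\tau=\tau_N$. Put $\kappa=\exp\{-(\log g)^{3/2}\}$.
\begin{enumerate}
\item Let $U$ consist of $\lfloor N/2\rfloor$ auxiliary vertices. Let $V$ consist of the other $k$ vertices, including the primary ones. Present $V$ to the following steps in uniformly random order.

\item In the subgraph on $U$, delete all edges at vertices of degree greater than $2|U|\rho$, obtaining an adjacency matrix $A'$. Form the adjacency spectral embedding of $A'/\rho$: its columns are the top $q$ unit eigenvectors, scaled by the square roots of their eigenvalues. Project each row onto the unit ball, obtaining $\hat X$. If $a_i\in\{0,1\}^U$ records the edges from $i\in V$ to $U$, set $\tilde x_i=\rho^{-1}(\hat X^\top\hat X)^{-1}\hat X^\top a_i$.

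\item Call $\tilde x_i$ a {\em core point}\/ if $\|\tilde x_j-\tilde x_i\|\le4h$ for at least $\kappa k$ indices $j\in V$. For each $i\in V$, let $\hat x_i$ be a core point nearest to $\tilde x_i$.

\item Join core points at distance at most $\sqrt h$, weighting edges by Euclidean length. Let $\Delta_N(i,j)$ be the shortest path distance from $\hat x_i$ to $\hat x_j$.

\item Choose points $z_i\in\R^d$ that minimize
\begin{equation}
\sum_{i\ne j}\left[\|z_i-z_j\|-\Delta_N(i,j)-\tau\Xi_{ij}\right]^2 .
\label{eq:stress}
\end{equation}
As in \cite{TP}, there are three strategies. {\em Partial graph embedding}\/ (PGE) uses only the primary vertices. {\em Complete graph embedding}\/ (CGE) uses all of $V$. {\em Approximate Lipschitz embedding}\/ (ALE) uses all of $V$, subject to $\|z_i-z_j\|\le K\Delta_N(i,j)$ for a fixed $K>0$.

\item Let $E_N\in S$ be the distance matrix of the embedded primary vertices, and take action $\phi(E_N)$.
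\end{enumerate}
Arbitrary choices are made measurably, and $E_N=0$ if a step is undefined.

For PGE, $\Xi$ is a standard Gaussian vector in $\R^b$. For CGE and ALE, $\Xi_{ij}=\Xi(\hat x_i,\hat x_j)$, where
\[
\Xi(x,y)=H(x,y)+H(y,x),\qquad H(w)=\sum_\alpha \xi_\alpha w^\alpha/\sqrt{\alpha!}\quad(w\in\R^{2q}),
\]
the sum is over multi-indices, and the $\xi_\alpha$ are independent standard Gaussians. These variables are independent of the data. The field $H$ has smooth paths and covariance $\exp(w^\top w')$, so its law is invariant under orthogonal transformations.

The oracle is that of \cite{TP}, with ties broken at random. For PGE, $E_\infty$ is the element $D$ of $\Min(\Delta(\ell))$ that maximizes $L(D)=\langle D,\Xi\rangle$. For CGE and ALE, consider the pseudometrics $D(x,y)=\|\zeta(x)-\zeta(y)\|$ that minimize
\[
\sigma(D)=\iint(D-\Delta_\infty)^2\,dP\,dP .
\]
Here $\zeta:\M\to\R^d$ ranges over Borel maps for CGE, and over maps that are $K$-Lipschitz with respect to $\Delta_\infty$ for ALE. Let $D_\infty$ be the minimizer that maximizes $L(D)=\iint D\,\Xi\,dP\,dP$, and set $E_\infty=[D_\infty(\ell_r,\ell_s)]$. We will show that these objects exist and are almost surely unique. If the minimizer is unique, then $\Xi$ plays no role in the oracle.

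A state of nature $\theta$ determines $J=J_\theta$. Let $f_\theta(D)=\mathtt{Loss}(\theta;\phi(D))$, assumed bounded and Borel. The risks are
\[
\Risk_N(\theta;\phi)=\E\left[f_\theta(E_N)\mid m_1,\ldots,m_N\right],\qquad
\Risk_\infty(\theta;\phi)=\E f_\theta(E_\infty).
\]

Let $\mass(h)=\inf_{x\in\M}P\{y:\|y-x\|<h\}$, which is positive. Our conditions on the tuning parameters are
\begin{equation}
g\to\infty,\qquad g^{-1/2}\log g\le h\to0,\qquad
\frac{\mass(h)}{\kappa+N^{-1}\log N}\to\infty,
\label{eq:h}
\end{equation}
\begin{equation}
\tau\to0,\qquad
\begin{cases}
h=o(\tau)&\text{for PGE},\\
h^{1/3}+N^{-1/(q+2)}=o(\tau)&\text{for CGE and ALE}.
\end{cases}
\label{eq:tau}
\end{equation}
If $g\to\infty$, they hold for any $P$ when $h$ and $\tau$ decrease slowly enough. If $\mass(h)\ge ch^a$ for small $h$ and some unknown $a,c>0$, they hold for
\[
h=1/\log g,\qquad \tau=h^{1/4}.
\]
This choice requires no knowledge of $\M$ or $P$, and covers every density that is bounded away from zero on a smooth manifold. If $a\le2$, then (\ref{eq:h}) also permits $h=g^{-1/2}\log g$.

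\section{Convergence}
\label{converge}

The analysis has four stages.

{\bf 1}. Most latent positions are estimated to within $O(h)$, and the core points approximate $\M$. Uniform consistency, on which \cite{TP} relies, is not needed.

{\bf 2}. Shortest path distances approximate $\Delta_\infty$ to within $O(h)$.

{\bf 3}. The perturbation dominates these errors, so it selects the same minimizer for the rule as for the oracle.

{\bf 4}. For almost every manifold, the oracle embedding is regular enough that no continuity of the loss is required.

\medskip
We assume (\ref{eq:h}) and (\ref{eq:tau}) until Theorem~\ref{thm:sharp}. Throughout, $N$ is large, $c$ and $C$ denote positive constants independent of $N$, and $x_i$ is the latent position of vertex $i$.

\subsection{Of the estimated latent positions}

Steps 2--3 combine three known devices: degree trimming \cite{FO}, least squares out-of-sample extension \cite{Levin}, and removal of points with few neighbors \cite{NSW}. We use two published bounds.

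First \cite[Theorem~2.1]{LLV}, suppose that a graph on $u$ vertices has adjacency matrix $A$ and independent edges with probabilities $p_{ij}$, and let $\delta=u\max p_{ij}$. With probability at least $1-1/u$, deleting the edges at any set of at most $10u/\delta$ vertices gives a matrix $A'$ with $\|A'-\E A\|\le C(\sqrt\delta+\sqrt{\delta'})$, where $\delta'$ is the maximal degree of $A'$.

Second \cite[Lemma~5.4]{Tu}, for $u\times q$ matrices $X,Y$ with $X$ of rank $q$,
\begin{equation}
\min_{W^\top W=I}\|YW-X\|_F^2\le
\frac{\|YY^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(X^\top X)} .
\label{eq:procrustes}
\end{equation}

\begin{lemma}
\label{lm:positions}
With probability $1-O(1/g)$, the following hold after one orthogonal transformation of all the estimates. The set of core points is within Hausdorff distance $5h$ of $\M$. Moreover, $\|\hat x_i-x_i\|\le6h$ for every primary vertex and for all but $\kappa k$ vertices of $V$.
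\end{lemma}

\subparagraph{Proof}
Let $u=|U|$ and let $X$ have rows $x_i^\top$, $i\in U$. Since $\M$ spans $\R^q$, the matrix $\int xx^\top dP$ is nonsingular. By Chebyshev's inequality, $\lambda_{\min}(X^\top X)\ge cN$ with probability $1-O(1/N)$.

A vertex is trimmed with probability at most $e^{-u\rho/3}$. By Markov's inequality, at most $10/\rho\le10u/\delta$ vertices are trimmed, with probability $1-O(1/g)$. The first quoted bound, applied given $X$, yields
\[
\|A'/\rho-XX^\top\|\le CN/\sqrt g ;
\]
the missing diagonal contributes at most $1$. By Weyl's inequality, the top $q$ eigenvalues of $A'/\rho$ are positive and the rest have modulus at most $CN/\sqrt g$. The spectral embedding $Y$ therefore satisfies $\|YY^\top-XX^\top\|_F\le CN/\sqrt g$, as this difference has rank at most $2q$. Apply the transformation supplied by (\ref{eq:procrustes}). Projection onto the unit ball does not increase the error of any row, so
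\[
\|\hat X-X\|_F^2\le CN/g,\qquad \lambda_{\min}(\hat X^\top\hat X)\ge cN .
\]

Condition on all positions and on the edges within $U$. The mean of $\tilde x_i$ is
\[
x_i+(\hat X^\top\hat X)^{-1}\hat X^\top(X-\hat X)x_i=x_i+O(g^{-1/2}).
\]
Its deviation from the mean is a sum of independent vectors of norm at most $C/g$, with total variance at most $C/g$. Call $i$ {\em good}\/ if $\|\tilde x_i-x_i\|\le h$. By Bernstein's inequality, $i$ fails to be good with probability at most $2q\exp(-cgh^2)\le2q\exp(-c\log^2g)=O(\kappa/g)$. Hence, with probability $1-O(1/g)$, all primary vertices are good and fewer than $\kappa k$ vertices are not good.

Choose a maximal $2h$-separated subset of $\M$. The open balls of radius $h$ about its points are disjoint, so there are at most $1/\mass(h)\le N$ of them. By Chernoff's bound, each contains at least $N\mass(h)/4\ge2\kappa k$ positions from $V$, except with probability at most $N\exp\{-N\mass(h)/16\}=O(1/N)$.

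On these events, each ball contains the positions of more than $\kappa k$ good vertices. Their estimates are within $2h$ of the center, so they are core points. Thus every point of $\M$ is within $4h$ of a core point. Conversely, each core point is within $4h$ of the estimate of a good vertex, hence within $5h$ of $\M$. Finally, a good vertex has $\|\hat x_i-\tilde x_i\|\le5h$, and so $\|\hat x_i-x_i\|\le6h$.
\hfill$\Box$

\bigskip

The transformation depends only on the positions and edges within $U$. Steps 3--4 commute with it, and the correspondingly transformed field $\Xi$ has the same law and is still independent of the data. We therefore suppress the transformation and give the transformed field to the oracle. This coupling affects neither risk.

\subsection{Of the dissimilarities}

Graph approximations of geodesics go back to \cite{BSLT}. Second-order error bounds appear in \cite{AJP}, and optimal metric estimation is treated in \cite{ABL}. We prove the version that we need, in which the vertices lie off $\M$.

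Let $R$ be less than the reach of $\M$. By \cite[Theorem~4.8(7),(8)]{Federer}, if $u,u'$ are within distance $r<R$ of $\M$ and $y\in\M$, then
\begin{align}
\langle u-\pr(u),y-\pr(u)\rangle&\le\|y-\pr(u)\|^2\,\|u-\pr(u)\|/(2R),\label{eq:fed1}\\
\|\pr(u)-\pr(u')\|&\le\frac{R}{R-r}\,\|u-u'\|.\label{eq:fed2}
\end{align}
Let $u$ lie on a chord of $\M$ of small length $\lambda$. Both endpoints are within $2\lambda$ of $\pr(u)$, so a convex combination of (\ref{eq:fed1}) at the endpoints gives $\|u-\pr(u)\|\le2\lambda^2/R$. Projecting the chord and using (\ref{eq:fed2}), we obtain
\begin{equation}
\Delta_\infty(y,y')\le\left(1+C\|y-y'\|^2\right)\|y-y'\|
\label{eq:chord}
\end{equation}
for nearby $y,y'\in\M$. As $\M$ is compact and connected, $\Delta_\infty$ is at most a constant multiple of Euclidean distance, and shortest paths exist.

\begin{lemma}
\label{lm:paths}
On the event of Lemma~\ref{lm:positions}, the points $y_i=\pr(\hat x_i)$ are $10h$-dense in $\M$, and
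\begin{equation}
(1-Ch)\,\Delta_\infty(y_i,y_j)\le\Delta_N(i,j)\le\Delta_\infty(y_i,y_j)+Ch
\qquad(i,j\in V).
\label{eq:paths}
\end{equation}
Moreover, $\Delta_\infty(x_i,y_i)\le Ch$ for each primary vertex, and $k^{-1}\sum_{i\in V}\Delta_\infty(x_i,y_i)\le Ch$.
\end{lemma}

\subparagraph{Proof}
All claims except (\ref{eq:paths}) follow from Lemma~\ref{lm:positions} and $\kappa\le h$. An edge is within $5h$ of a chord of length at most $\sqrt h+10h$, hence within $Ch$ of $\M$. Projecting a path of edges and applying (\ref{eq:fed2}) proves the lower bound.

If $\Delta_\infty(y_i,y_j)\le\sqrt h/2$, then $\hat x_i$ and $\hat x_j$ are equal or adjacent, and the upper bound follows. Otherwise, divide a shortest path from $y_i$ to $y_j$ into $I$ arcs of equal length $\lambda\in[\sqrt h/4,\sqrt h/2]$. Let $w_1,\ldots,w_I$ be their chord vectors. By (\ref{eq:chord}),
\[
\lambda-C\lambda^3\le\|w_a\|\le\lambda,\qquad \|w_a+w_{a+1}\|\ge2\lambda-C\lambda^3 .
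\]
The parallelogram law gives $\|w_{a+1}-w_a\|\le C\lambda^2$. Hence the unit vectors $u_a=w_a/\|w_a\|$ satisfy $\|u_{a+1}-u_a\|\le C\lambda$.

Move the division points to core points by displacements $e_0,\ldots,e_I$ of norm at most $5h$, sending the ends to $\hat x_i$ and $\hat x_j$. Consecutive core points are then adjacent. By concavity of the square root, the resulting path has length at most
\[
\sum_a\|w_a\|+\sum_a u_a^\top(e_a-e_{a-1})+\sum_a\frac{\|e_a-e_{a-1}\|^2}{2\|w_a\|}.
\]
The first sum is at most $\Delta_\infty(y_i,y_j)=I\lambda\le C$. Summation by parts bounds the second by $10h+CI\lambda h\le Ch$. The third is at most $CIh^2/\lambda\le Ch$.
\hfill$\Box$

\subsection{Of the Euclidean representations}

The next theorem replaces (H1). Some absolute continuity is needed for CGE, because $D_\infty$ is then defined only up to $P^2$-null sets.

\begin{theorem}
\label{thm:embed}
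Let $\M$ be admissible. Use PGE or ALE with any $J$, or CGE with $J\ll P^n$. Then $E_\infty$ is well defined and $E_N\to E_\infty$ in probability.
\end{theorem}

In each case we will see that the oracle's minimizers form a nonempty compact metric space on which $L$ is continuous. A continuous Gaussian process on such a space almost surely has a unique maximizer if its increments between distinct points have positive variance \cite[Lemma~2.6]{KP}. For PGE, the variance of $L(D)-L(D')$ is $\|D-D'\|^2$. For CGE and ALE, it is
\[
4\sum_\alpha\frac1{\alpha!}\left(\int(D-D')(w)\,w^\alpha\,P^2(dw)\right)^2 ,
\]
which, by the Stone--Weierstrass theorem, vanishes only if $D=D'$ almost everywhere. So compactness will show that $E_\infty$ is well defined. Convergence will follow from an elementary selection principle.

\begin{lemma}
\label{lm:select}
Let $\sigma$ and $L$ be continuous on a compact metric space $\X$. Put $\sigma^*=\min\sigma$ and $L^*=\max\{L:\sigma=\sigma^*\}$. If $0<\tau_N\to0$ and $D_N\in\X$ satisfy
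\begin{equation}
\sigma(D_N)-2\tau_NL(D_N)\le\sigma^*-2\tau_NL^*+o(\tau_N),
\label{eq:select}
\end{equation}
then $\sigma=\sigma^*$ and $L=L^*$ at every accumulation point of $\{D_N\}$.
\end{lemma}

\subparagraph{Proof}
Since $L$ is bounded, $\sigma(D_N)\to\sigma^*$. Since $\sigma(D_N)\ge\sigma^*$, we also have $L(D_N)\ge L^*-o(1)$.
\hfill$\Box$

\bigskip

We will verify (\ref{eq:select}) with a remainder $o_P(\tau)$. This suffices for convergence in probability, because every subsequence has a further subsequence along which the remainder is almost surely $o(\tau)$.

\subsubsection{Partial Graph Embedding}

Since $0\in S$, every $D\in\Min(\Delta)$ has $\|D\|\le2\|\Delta\|$. We may thus take $\X$ to be the intersection of $S$ with a large closed ball. Let $\sigma(D)=\|D-\Delta(\ell)\|^2$. By Lemma~\ref{lm:paths}, one half of (\ref{eq:stress}) equals $\sigma(D)-2\tau L(D)+O(h)$ uniformly on $\X$, up to a term independent of $D$. Comparing $E_N$ with $E_\infty$ gives (\ref{eq:select}), which proves Theorem~\ref{thm:embed} for PGE.

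\subsubsection{Complete Graph Embedding}

The treatment of CGE in \cite{TP} rests on \cite[Lemma~3]{CMDS}, which asserts that bounded sequences of Euclidean pseudometrics have pointwise convergent subsequences. That assertion fails for $|\zeta_j(x)-\zeta_j(y)|$, where $\zeta_j(x)$ is the $j$th binary digit of $x\in[0,1)$. We use a different source of compactness.

Let $R_0=1+\max\Delta_\infty$, and let $B\subset\R^d$ be the closed ball of radius $R_0$ about the origin. Let $\Pi$ be the weakly compact set of probability measures on $\M\times B$ with first marginal $P$. For any probability measure $\pi$ on $\M\times B$, put
\[
\sigma(\pi)=\iint\left[\|z-z'\|-\Delta_\infty(x,x')\right]^2d\pi\,d\pi,\qquad
L(\pi)=\iint\|z-z'\|\,\Xi(x,x')\,d\pi\,d\pi .
\]
Both are weakly continuous. This relaxation, and the principle that its minimizers are maps, are due to Murray and Pickarski \cite{MP}. We give a short proof for raw stress.

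\begin{lemma}
\label{lm:graph}
(a) A centered configuration that minimizes raw stress for dissimilarities of modulus at most $R_0$ lies in $B$.
(b) Every minimizer of $\sigma$ on $\Pi$ is concentrated on the graph of a map.
(c) The pseudometrics of these maps are the oracle's minimizers, and they form a nonempty compact subset of $L^1(P^2)$.
\end{lemma}

\subparagraph{Proof}
(a) With $k$ points, $z_i$ minimizes $\sum_{j\ne i}(\|z-z_j\|^2-2\delta_{ij}\|z-z_j\|)$ over $z$. The quadratic part has gradient $2kz_i$ at $z_i$, and the rest is $2kR_0$-Lipschitz. Hence $\|z_i\|\le R_0$.

(b) Suppose that a minimizer $\pi$ is not concentrated on a graph. Then there are a unit vector $e$, a number $a>0$, and a set $A$ with $P(A)>0$, such that the conditional variance of $e^\top z$ given $x$ is at least $a$ on $A$. Given $\eta>0$, we may shrink $A$ so that its $\Delta_\infty$-diameter is at most $\eta$. Let $\bar z(x)$ be the conditional mean, and set
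\[
d\nu=(2R_0)^{-1}1_A(x)\,e^\top(z-\bar z(x))\,d\pi .
\]
This density is bounded by $1$ and $\nu$ has first marginal zero, so $\pi\pm\nu\in\Pi$. Therefore
\begin{align*}
0&\le\tfrac12\left[\sigma(\pi+\nu)+\sigma(\pi-\nu)\right]-\sigma(\pi)\\
&=-2\Big\|\int z\,d\nu\Big\|^2-2\iint\Delta_\infty(x,x')\|z-z'\|\,d\nu\,d\nu
\le P(A)^2\Big(4R_0\eta-\frac{a^2}{2R_0^2}\Big),
\end{align*}
which is false for small $\eta$.

(c) Let $\zeta$ be any Borel map of finite stress. Sample independently from $P$ and minimize the finite raw stress with dissimilarities $\Delta_\infty$. By (a), the empirical measures of the pairs $(x_i,z_i)$ accumulate at an element of $\Pi$. By the strong law for $U$-statistics, its stress is at most that of $\zeta$. So the maps in (b) are optimal among all maps. Conversely, let $\zeta$ be a centered optimal map. Perturbing it in a bounded direction $u$ and arguing as in (a) gives $\int\zeta^\top u\,dP\le R_0\int\|u\|\,dP$. Thus $\zeta\in B$ almost everywhere.

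Finally, suppose that graph measures of maps $\zeta_j$ converge weakly to that of $\zeta$. Then $\int\|\zeta_j-u\|\,dP\to\int\|\zeta-u\|\,dP$ for every continuous $u$. Letting $u$ approximate $\zeta$ shows that $\zeta_j\to\zeta$ in $L^1(P)$. Compactness now follows from (b).
\hfill$\Box$

\bigskip

We prove Theorem~\ref{thm:embed} for CGE, first with $J=P^n$. The $x_i$, $i\in V$, are then i.i.d. Their empirical distribution $\hat P$ satisfies
\begin{equation}
W_1(\hat P,P)=O_P\big(N^{-1/(q+2)}\big)=o_P(\tau),
\label{eq:W1}
\end{equation}
where $W_1$ is Wasserstein distance. Indeed, a grid of mesh $r$ gives $\E W_1\le Cr+C(r^{-q}/k)^{1/2}$, and we take $r=k^{-1/(q+2)}$.

For a configuration $Z\in B^k$, let $\pi_Z$ be the empirical measure of the pairs $(x_i,z_i)$. By Lemmas~\ref{lm:positions} and~\ref{lm:paths} and the continuity of $\Xi$, the criterion (\ref{eq:stress}) divided by $k^2$ equals
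\begin{equation}
\sigma(\pi_Z)-2\tau L(\pi_Z)+o_P(\tau)
\label{eq:expand}
\end{equation}
uniformly in $Z$, up to a term independent of $Z$. Conditionally on $\Xi$, the configuration with distances $D_\infty(x_i,x_j)$ has $\sigma=\sigma^*+O_P(N^{-1/2})$ and $L=L^*+o_P(1)$, by the variance bound for bounded $U$-statistics.

Now let $Z$ be the centered minimizer of (\ref{eq:stress}). It lies in $B^k$ with probability tending to one. Transporting the first coordinate of $\pi_Z$ along an optimal coupling of $\hat P$ and $P$ gives $\pi_N\in\Pi$. By (\ref{eq:W1}), this changes $\sigma$ by $o_P(\tau)$ and $L$ by $o_P(1)$. Hence $\pi_N$ satisfies (\ref{eq:select}) on $\X=\Pi$. By Lemmas~\ref{lm:select} and~\ref{lm:graph}, along the subsequences described above, every accumulation point of $\pi_N$, and so of $\pi_Z$, is the graph measure of a map with pseudometric $D_\infty$.

Condition on $\Xi$ and let $\Gamma$ be continuous on $\M^2$. It follows that the average over pairs of $\big|\|z_i-z_j\|-\Gamma(x_i,x_j)\big|$ tends in probability to $\|D_\infty-\Gamma\|_{L^1(P^2)}$. By the law of large numbers, so does the average of $|\Gamma-D_\infty|(x_i,x_j)$. Letting $\Gamma$ approximate $D_\infty$, we get
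\[
k^{-2}\sum_{i\ne j}\big|\|z_i-z_j\|-D_\infty(x_i,x_j)\big|\to0
\quad\text{in probability.}
\]
The random ordering in Step 1 makes the summands identically distributed. Truncating them at $1$ and taking expectations shows that $E_N\to E_\infty$ in probability. Replacing $P^n$ with $J\ll P^n$ multiplies the law of the whole experiment by the fixed integrable density $(dJ/dP^n)(\ell)$, which preserves this convergence.

\subsubsection{CGE with ALE}

Let $\X$ be the set of pseudometrics of $K$-Lipschitz maps. It is compact in the uniform norm by the Arzel\`a--Ascoli theorem. Put $r=h^{1/3}$. We claim that for each feasible configuration there is $D\in\X$ with
\begin{equation}
\max_{i,j}\big|D(y_i,y_j)-\|z_i-z_j\|\big|\le Cr .
\label{eq:interp}
\end{equation}
For $u$ within $2r$ of $\M$, set $F(u)=z_i$, where $y_i$ is nearest to $\pr(u)$. Fix $x\in\M$. By Lemma~\ref{lm:paths} and (\ref{eq:fed2}),
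\[
\|F(u)-F(u')\|\le K(1+Cr)\|u-u'\|+Ch
\]
on the ball of radius $2r$ about $x$. Convolve $F$ with a fixed smooth probability kernel, scaled to have support of radius $r$. On the ball of radius $r$ about $x$, the result $\bar F$ satisfies the same inequality. Its second derivatives there are at most $C/r$, because the oscillation of $F$ is at most $Cr$. Taylor's formula with an increment of length $r^2$ gives
\[
\|d\bar F(x)\|\le K(1+Cr)+Ch/r^2+Cr\le K+Cr .
\]
Also $\|\bar F(y_i)-z_i\|\le Cr$. So $K\bar F/(K+Cr)$ is $K$-Lipschitz for $\Delta_\infty$ and its pseudometric satisfies (\ref{eq:interp}).

Let $D_N\in\X$ correspond in this way to the minimizer of (\ref{eq:stress}). The bound (\ref{eq:W1}) holds for every $J$, since $n$ is fixed, and the functions in $\X$ are uniformly Lipschitz. As in (\ref{eq:expand}), the normalized criterion at the minimizer is therefore $\sigma(D_N)-2\tau L(D_N)+o_P(\tau)$. If $\zeta$ generates $D_\infty$, then the configuration $(1-Ch)\zeta(y_i)$ is feasible by the lower bound in (\ref{eq:paths}). Its normalized criterion is $\sigma^*-2\tau L^*+o_P(\tau)$. Thus (\ref{eq:select}) holds and $D_N\to D_\infty$ uniformly, in probability. With (\ref{eq:interp}) and Lemma~\ref{lm:paths}, this completes the proof of Theorem~\ref{thm:embed}.
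\hfill$\Box$

\subsection{Of the risk functions}

To remove (H2), we study the distribution of $E_\infty$ under PGE. For $1\le j\le\min(d,n-1)$, let $S_j\subset S$ consist of the distance matrices of $n$ distinct points with $j$-dimensional affine span. Passing to centered Gram matrices identifies $S_j$ with an open set of positive semidefinite matrices of rank $j$. Hence $S_j$ is a smooth manifold with
\[
\dim S_j=nj-j(j+1)/2,
\]
and the map from such configurations in $\R^j$ to their distance matrices is a submersion onto $S_j$.

\begin{lemma}
\label{lm:min}
The set $\Min(\Delta)$ is a singleton for almost every $\Delta\in\R^b$. There is an open set $\Reg$ of full measure in $(0,\infty)^b$ such that, near each $\Delta\in\Reg$, $\Min$ is a $C^1$ submersion into some $S_j$. The kernel of its derivative is the normal space of $S_j$ at $\Min(\Delta)$.
\end{lemma}

\subparagraph{Proof}
Squared distance to $S$ is locally Lipschitz, hence differentiable almost everywhere. Where it is differentiable, its gradient equals $2(\Delta-D)$ for every $D\in\Min(\Delta)$, so $D$ is unique. The cone $S$ is semialgebraic, and hence so are $\Min$ and its embedding dimension. A semialgebraic function is $C^1$ outside a closed set of lower dimension \cite{BCR}. We thus obtain $\Reg$ on which $\Min$ is single-valued and $C^1$, with locally constant embedding dimension.

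The points of a minimizer are distinct, as de Leeuw \cite{deLeeuw} observed. Indeed, if $z_r=z_s$, then moving $z_r$ by $\pm\epsilon e$, for a unit vector $e$, produces two changes in $\|D-\Delta\|^2$ whose sum is at most $-4\Delta_{rs}\epsilon+O(\epsilon^2)<0$. So $\Min$ locally takes values in one $S_j$.

In a local parametrization $D(u)$ of $S_j$, the minimizer satisfies $D'(u)^\top(\Delta-D(u))=0$. Differentiation gives $D'(u)^\top d\Delta=G\,du$ for a square matrix $G$. Since $D'(u)^\top$ is onto, $G$ is invertible. Thus $du=G^{-1}D'(u)^\top d\Delta$, which proves the remaining claims.
\hfill$\Box$

\begin{theorem}
\label{thm:generic}
For almost every $\M$ of dimension $p\ge2$, we have $\Delta(\ell)\in\Reg$ for almost every $\ell\in\M^n$. If $d\le p$, then, in addition, $\ell\mapsto\Min(\Delta(\ell))$ is locally a $C^1$ submersion into some $S_j$ on an open subset of $\M^n$ of full measure.
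\end{theorem}

\subparagraph{Proof}
Let $v_{rs}\in\R^p$ be the gradient of $\Delta_\infty(\cdot,\ell_s)$ at $\ell_r$, written in an orthonormal frame. Then $v=(v_{rs})_{r\ne s}$ belongs to the product $\Sigma$ of $n(n-1)$ unit spheres in $\R^p$. By Lemma~\ref{lm:jet} in Appendix~A, the pair $(\Delta(\ell),v)$ avoids any given null subset of $\R^b\times\Sigma$, for almost every $\M$ and almost every $\ell$. This proves the first claim.

The derivative of $\ell\mapsto\Delta(\ell)$ is the linear map
\[
\Lambda_v:(\R^p)^n\to\R^b,\qquad(\Lambda_vw)_{rs}=v_{rs}^\top w_r+v_{sr}^\top w_s .
\]
Fix $\Delta\in\Reg$, with $\Min(\Delta)\in S_j$. Since $j\le d\le p$, we can realize $\Min(\Delta)$ by points $z_1,\ldots,z_n\in\R^j\subset\R^p$. For the particular choice $v_{rs}=(z_r-z_s)/\|z_r-z_s\|$, the range of $\Lambda_v$ is the tangent space of $S_j$. By Lemma~\ref{lm:min}, $d\Min(\Delta)\Lambda_v$ is then onto that space.

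Consequently some minor of $d\Min(\Delta)\Lambda_v$ of order $\dim S_j$ is a nonzero real analytic function of $v\in\Sigma$. Because $p\ge2$, $\Sigma$ is connected, and this minor vanishes only on a null set. By Fubini's theorem, the pairs $(\Delta,v)\in\Reg\times\Sigma$ at which the rank is deficient form a null set. Apply Lemma~\ref{lm:jet} to this set, and note that being a submersion is an open condition.
\hfill$\Box$

\bigskip

We can now prove the main result.

\begin{theorem}
\label{thm:risk}
Assume (\ref{eq:h}) and (\ref{eq:tau}).
\begin{itemize}
\item[(a)] In each case of Theorem~\ref{thm:embed}, if $f_\theta$ is almost surely continuous at $E_\infty$, then
\begin{equation}
\E\left|\Risk_N(\theta;\phi)-\Risk_\infty(\theta;\phi)\right|\to0 .
\label{eq:risk}
\end{equation}
\end{itemize}
Now use PGE, let $p\ge2$, and suppose that $J_\theta$ has a density with respect to volume on $\M^n$.
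\begin{itemize}
\item[(b)] Let $f_\theta$ be any bounded Borel function. For almost every $\M$ of dimension $p$, the oracle's minimizer is almost surely unique, $\|E_N-E_\infty\|=O_P(\tau)$, and $\E|f_\theta(E_N)-f_\theta(E_\infty)|\to0$. In particular, (\ref{eq:risk}) holds.

\item[(c)] If $d\le p$, then, for almost every $\M$ of dimension $p$,
\[
\E\,\sup\left|\Risk_N(\theta;\phi)-\Risk_\infty(\theta;\phi)\right|\to0 ,
\]
where the supremum is over all action spaces, all measurable $\phi$, and all measurable losses with values in $[0,1]$.
\end{itemize}
The exceptional sets of manifolds do not depend on $P$, $J_\theta$, $\rho$, $h$, or $\tau$. The set in (b) may depend on $f_\theta$.
\end{theorem}

\subparagraph{Proof}
Since $E_\infty$ is independent of the auxiliary positions, the left side of (\ref{eq:risk}) is at most $\E|f_\theta(E_N)-f_\theta(E_\infty)|$. Part (a) follows from Theorem~\ref{thm:embed}, continuous mapping, and bounded convergence.

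For (b) and (c), regard $\Delta_N$ as the vector in $\R^b$ of dissimilarities between primary vertices. Condition on everything except $\Xi$. On the event of Lemma~\ref{lm:positions}, the Gaussian vectors $\Delta_N+\tau\Xi$ and $\Delta(\ell)+\tau\Xi$ have laws at total variation distance at most
\begin{equation}
\|\Delta_N-\Delta(\ell)\|/\tau\le Ch/\tau\to0 .
\label{eq:tv}
\end{equation}

(b) By Theorem~\ref{thm:generic}, $\Min$ is almost surely single-valued and $C^1$ near $\Delta(\ell)$. This gives uniqueness and the rate. Let $F=f_\theta\circ\Min$, with $F=0$ on the null set where $\Min$ is not a singleton. Almost every point of $\R^b$ is a Lebesgue point of $F$. By Lemma~\ref{lm:jet}, for almost every $\M$, $\Delta(\ell)$ is almost surely such a point. At a Lebesgue point $\Delta$, for any $a>0$,
\[
\E|F(\Delta+\tau\Xi)-F(\Delta)|\le
\tau^{-b}\!\int_{\|u\|\le a\tau}\!|F(\Delta+u)-F(\Delta)|\,du
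+2\|F\|_\infty\Pr(\|\Xi\|>a).
\]
Letting $\tau\to0$ and then $a\to\infty$ shows that the left side tends to zero. Integrate over $\ell$ and use (\ref{eq:tv}) to obtain $\E|f_\theta(E_N)-f_\theta(E_\infty)|\to0$.

(c) The supremum is the total variation distance between the law of $E_\infty$ and the law of $E_N$ given the auxiliary positions. Fix a Borel selection of $\Min$ and put $\Phi_u(\ell)=\Min(\Delta(\ell)+u)$. Let $\omega(u)$ be the total variation distance between the images of $J_\theta$ under $\Phi_u$ and $\Phi_0$. By (\ref{eq:tv}), the expected supremum is at most
\[
C/g+Ch/\tau+\E\,\omega(\tau\Xi).
\]
It remains to show that $\omega(u)\to0$ as $u\to0$. This is an instance of convergence in variation of image measures \cite{ABP}, which we verify directly.

Take a point of the open set in Theorem~\ref{thm:generic}. In local coordinates, complete $\Phi_0$ to a $C^1$ diffeomorphism $(\Phi_0,\chi)$. As $u\to0$, the maps $(\Phi_u,\chi)$ converge to it in $C^1$ near that point. On a small fixed neighborhood they are therefore diffeomorphisms, with convergent inverses and Jacobians. Consider a continuous density with compact support in that neighborhood. Its image densities converge pointwise by the change of variables formula, and hence in $L^1$ by Scheff\'e's lemma. Discarding the coordinate $\chi$ preserves convergence in total variation.

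By a partition of unity, finite mixtures of such densities approximate the density of $J_\theta$ in $L^1$. Taking images does not increase total variation distance, so $\omega(u)\to0$.
\hfill$\Box$

\subparagraph{Remark}
The supremum in (c) is $2$-Lipschitz in $J_\theta$ for total variation. The convergence is thus uniform in $\theta$ when $\{J_\theta\}$ is totally bounded in that metric, and then the minimax risks over $\phi$ converge as well. The Lebesgue point argument in (b) applies to any bounded Borel function $F$ of the dissimilarities. It therefore also covers rules that act on the primary dissimilarities without a Euclidean embedding, a possibility raised in \cite[Section~5]{TP}.

\bigskip

For the unperturbed PGE rules of \cite{TP}, we obtain a condition that can be checked without reference to $\M$.

\begin{cor}
\label{cor:practical}
Suppose that, for each $j=1,\ldots,d$, $f_\theta$ is almost surely continuous at the distance matrix of $n$ independent standard Gaussian points in $\R^j$. Then, for almost every $\M$ of dimension $p\ge2$ and every $J_\theta$ with a density, both (H1) and (H2) hold for PGE applied to any dissimilarities that converge to $\Delta(\ell)$.
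\end{cor}

\subparagraph{Proof}
The hypothesis says that the discontinuities of $f_\theta$ are null in each $S_j$. Their preimage in $\Reg$ under the submersion $\Min$ is null. By Lemma~\ref{lm:jet}, for almost every $\M$, $\Delta(\ell)$ almost surely lies in $\Reg$ and outside this preimage. This is (H2), and continuity of $\Min$ on $\Reg$ gives (H1).
\hfill$\Box$

\bigskip

Finally, we show what no procedure can do. A {\em statistic}\/ is a possibly randomized function $\tilde E_N$ of the augmented graph, with values in $S$, chosen without knowledge of $\M$. Its {\em gap}\/ is the supremum of $|\E f(\tilde E_N)-\E f(E_\infty)|$ over Borel $f:S\to[0,1]$, where $E_\infty$ is the PGE oracle. Theorem~\ref{thm:risk}(c) implies that the gap of $E_N$ tends to zero.

\begin{theorem}
\label{thm:sharp}
Let $\{\tilde E_N\}$ be any sequence of statistics. In (b)--(e), let $J$ be uniform on $\M^n$.
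\begin{itemize}
\item[(a)] Suppose that $g\not\to\infty$ and that $\M$ has more than one point. Then there is a testing problem with $n=2$ and $J_\theta\ll P^2$ in which the oracle never errs, but no sequence of tests has both error probabilities tending to zero.
\item[(b)] If the statistics are not randomized, then the gap equals $1$ for almost every $\M$ of dimension $p\ge2$.
\item[(c)] If $p=d=1$ and $n=4$, then the gap is bounded away from zero for every smooth closed curve whose length lies outside a countable set.
\item[(d)] If $d>p\ge2$ and $n>(p+1)(p+2)/2$, then the gap is bounded away from zero for almost every $\M_t$ when $\M_0$ is a round sphere in $\R^{p+1}$ and the $c_i$ are sufficiently small.
\item[(e)] If $g\to\infty$, $n=2$, and $\M$ is a smooth closed manifold of positive dimension with inner products in $(0,1)$, then $\tilde E_N-E_\infty$ is not $o_P(g^{-1/2})$.
\end{itemize}
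\end{theorem}

\subparagraph{Proof}
(a) Let $\delta=\max\Delta_\infty$. Obtain $J_0$ and $J_1$ by conditioning $P^2$ on $\Delta_\infty<\delta/3$ and on $\Delta_\infty>2\delta/3$. The oracle sees $\Delta_\infty(\ell_1,\ell_2)$ and distinguishes them without error. Under either hypothesis, given the auxiliary subgraph, both primary vertices are isolated with probability at least $(1-\rho)^{2N+1}$. That subgraph has the same law under both hypotheses. So the two error probabilities sum to at least $(1-\rho)^{2N+1}$, which is bounded away from zero along any subsequence on which $g$ is bounded.

For (b)--(d), note that there are countably many finite graphs. Mix the output distributions of the statistics over all of them, with positive weights. This gives one probability measure $Q$ on $S$ that dominates the law of every $\tilde E_N$ under every $\M$. The gap is at least $\Pr(E_\infty\in A)$ whenever $Q(A)=0$.

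(b) Here $Q$ is carried by a countable set. By Lemmas~\ref{lm:min} and~\ref{lm:jet}, $E_\infty$ almost surely avoids that set for almost every $\M$.

(c) Let the curve have length $\lambda$. With positive probability, the four points occur in order, with consecutive spacings $a_1,a_2,a_3$ slightly greater than $\lambda/6$. Then $\Delta_{13}=a_1+a_2$, $\Delta_{24}=a_2+a_3$, and $\Delta_{14}=\lambda-a_1-a_2-a_3$. This matrix is close to that of four equally spaced collinear points, so every minimizer has $z_1<z_2<z_3<z_4$, up to reflection. For a centered minimizer, stationarity gives $4z_r=\sum_s\Delta_{rs}\,\mathrm{sgn}(r-s)$. Hence
\[
4(z_4-z_1)=2\Delta_{14}+(\Delta_{12}+\Delta_{24})+(\Delta_{13}+\Delta_{34})=2\lambda .
\]
Thus $E_\infty$ lies in $\{D:D_{14}=\lambda/2\}$ with positive probability. This set is $Q$-null for all but countably many $\lambda$.

(d) Place $n$ points on the $p+2$ vertices of a regular simplex inscribed in $\M_0$, using every vertex. Their Riemannian distance matrix $\Delta^0$ belongs to $S$ and has embedding dimension $p+1$. Any $D\in\Min(\Delta)$ satisfies $\|D-\Delta^0\|\le2\|\Delta-\Delta^0\|$, and the matrices of embedding dimension at most $p$ form a closed set. So, when the $c_i$ are small, $E_\infty$ has embedding dimension greater than $p$ with positive probability, for every $t$.

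With the notation of Appendix~A, let $A_t$ be the set of matrices $\Min(\Delta_t(\ell))\in\bigcup_{j>p}S_j$ arising from $(t,\ell)\in\bigcup_I\Omega_I$ with $\Delta_t(\ell)\in\Reg$. Then $\Pr(E_\infty\in A_t)>0$ for almost every $t$. The set $\{(t,D):D\in A_t\}$ is $\sigma$-compact, hence Borel.

Fix $D\in S_j$ with $j>p$. Our assumption on $n$ gives $\dim S_j>np$. Fix also $I$ and $t_{I+1},t_{I+2},\ldots$. By Lemmas~\ref{lm:min} and~\ref{lm:jet}, the solutions $(t_1,\ldots,t_I,\ell)$ of $\Min(\Delta_t(\ell))=D$ in $\Omega_I$, with $\Delta_t(\ell)\in\Reg$, lie in a $C^1$ manifold of dimension $I+np-\dim S_j<I$. Their projection to $\R^I$ is null. Thus $\{t:D\in A_t\}$ is null for every $D$. By Fubini's theorem, $Q(A_t)=0$ for almost every $t$.

(e) Choose a smooth flow $\Psi_u$ on $\M^2$ such that $\Delta(\Psi_u\ell)=\Delta(\ell)+u$ for small $u$ and all $\ell$ in a nonempty open set $O$. The Kullback--Leibler divergence between Bernoulli distributions with means $a$ and $a'$ is at most $(a-a')^2/[a'(1-a')]$. Summing over the $2N+1$ affected pairs, the divergence between the graph laws given $\ell$ and given $\Psi_u\ell$ is at most $Cgu^2$. For $u=cg^{-1/2}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $1/2$.

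Let $e(\ell)=\Pr(|\tilde E_N-\Delta(\ell)|\ge u/2\mid\ell)$. Then $e(\ell)+e(\Psi_u\ell)\ge1/2$ on $O$. For small $u$, the image of $J$ under $\Psi_u$ is at most $2J$. Integration gives $\int e\,dJ\ge J(O)/6$.
\hfill$\Box$

\section{Discussion}
\label{discuss}

The Gaussian perturbation in Step 5 serves two purposes. It breaks ties consistently, which removes (H1). It also smooths the discrete distribution of the estimated dissimilarities, which allows (H2) to be removed. In the natural case $d=p\ge2$, for almost every closed manifold, no bounded decision problem distinguishes asymptotically between the learned PGE embedding and the oracle's.

The perturbation costs little accuracy. For surfaces with auxiliary density bounded away from zero, we may take $h=g^{-1/2}\log g$ and $\tau=h\log\log g$. The rate in Theorem~\ref{thm:risk}(b) then matches the lower bound in Theorem~\ref{thm:sharp}(e) up to logarithmic factors, at every level of sparsity.

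Several questions remain. We have removed (H2) only for PGE on closed manifolds; for CGE, ALE, and manifolds with boundary, Theorem~\ref{thm:risk}(a) retains it. We do not know whether the exceptional set in Theorem~\ref{thm:risk}(c) is empty, and we give no rate for that convergence. Finally, as in \cite{TP}, our rules use global minimizers of raw stress, and we have not addressed their computation.

\section*{Appendix A: Manifold Deformations}

Use the notation of Definition~\ref{def:ae}. Identify $\M_t$ with $\M_0$ carrying the metric induced by $\iota_t$, and write $\Delta_t$ for its distance. We use standard facts about the cut locus. For each $t$, almost every pair $(x,y)$ is joined by a unique minimizing geodesic $\gamma_{xy}$, along which $x$ and $y$ are not conjugate. By compactness and the implicit function theorem, the set of such $(t,x,y)$ with $x\ne y$ is open. There the geodesic and its length depend smoothly on $(x,y)$ and on finitely many deformation parameters, with derivatives continuous in $(t,x,y)$.

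Fix a smooth frame on an open subset of $\M_0$ of full measure, such as the complement of a cut locus. For each $t$, orthonormalize it by the Gram--Schmidt process. For configurations in this subset whose pairs are as above, define
\[
\jet(t,\ell)=\big(\Delta_t(\ell),(v_{rs})_{r\ne s}\big)\in\R^b\times\Sigma ,
\]
where $v_{rs}$ is the gradient of $\Delta_t(\cdot,\ell_s)$ at $\ell_r$ in that frame. Let $\Omega_I$ be the open set of $(t,\ell)\in T\times\M_0^n$ at which $\jet$ is defined and is a submersion as a function of $(t_1,\ldots,t_I)$ alone.

\begin{lemma}
\label{lm:jet}
If $p\ge2$, then $\bigcup_I\Omega_I$ has full measure in $T\times\M_0^n$. Consequently, given a null set $\mathcal N\subset\R^b\times\Sigma$, for almost every $t$ we have $\jet(t,\ell)\notin\mathcal N$ for almost every $\ell$.
\end{lemma}

\subparagraph{Proof}
Write $\gamma_{rs}$ for the minimizing geodesic from $\ell_r$ to $\ell_s$. We first show that almost every $(t,\ell)$ has two properties.
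\begin{itemize}
\item[(i)] Geodesics for different unordered pairs share no subarc.
\item[(ii)] No curve $\iota_t\circ\gamma_{rs}$ is a straight segment in $\R^q$.
\end{itemize}
If (i) fails, then a third point of the configuration lies on the complete geodesic extending some $\gamma_{rs}$. For fixed $t,\ell_r,\ell_s$, that geodesic is a null set, because $p\ge2$.

If (ii) fails, then the $q\times(p+1)$ matrix with blocks $\iota_t(\ell_s)-\iota_t(\ell_r)$ and $d\iota_t(\ell_r)$ has rank at most $p$. Such matrices form a null set, since a closed $p$-manifold in $\R^q$ has $q\ge p+1$. For fixed $\ell_r\ne\ell_s$, the matrix is an affine function of $t$. By polynomial interpolation, its linear part in sufficiently many coordinates is onto. So (ii) fails only for a null set of $t$.

Fix $(t,\ell)$ at which $\jet$ is defined and (i) and (ii) hold. For smooth $X:\M_0\to\R^q$, deform $\iota_t$ to $\iota_t+\epsilon X$. A geodesic is critical for length, so the derivative of the distance at $\epsilon=0$ is
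\begin{equation}
\dot\Delta(x,y)=\int\big\langle(X\circ\gamma_{xy})',(\iota_t\circ\gamma_{xy})'\big\rangle\,du ,
\label{eq:variation}
\end{equation}
where $u$ is arc length. Hence the derivative of $\jet$ is a linear function of $X$, continuous in the $C^2$ norm. We claim that it is onto.

Fix a pair $r<s$ and write $\gamma=\gamma_{rs}$. By (ii), the acceleration of $\iota_t\circ\gamma$ is nonzero on an interval. By (i), each other geodesic meets $\gamma$ in a closed nowhere dense subset of $\gamma$. We can therefore choose an interior point of $\gamma$ that lies on no other geodesic and at which the acceleration $e\in\R^q$ is nonzero. Take a neighborhood $O$ of this point whose closure misses the other geodesics and all of $\ell_1,\ldots,\ell_n$, and in which $w=\langle e,(\iota_t\circ\gamma)''\rangle$ is positive along $\gamma$.

Let $X=ae$, where $a$ is a smooth real function with compact support in $O$. This deformation leaves the frames at the configuration unchanged. It affects only the coordinates $(\Delta_{rs},v_{rs},v_{sr})$ of $\jet$. For $(x,y)$ near $(\ell_r,\ell_s)$, integration by parts in (\ref{eq:variation}) gives
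\begin{equation}
\dot\Delta(x,y)=-\int a(\gamma_{xy})\,\big\langle e,(\iota_t\circ\gamma_{xy})''\big\rangle\,du .
\label{eq:xray}
\end{equation}

Suppose that a linear functional annihilates all the resulting variations of $(\Delta_{rs},v_{rs},v_{sr})$. It is represented by a number $\beta$ and by tangent vectors $\xi$ at $\ell_r$ and $\xi'$ at $\ell_s$, both orthogonal to $\gamma$. For every $a$, we then have
\begin{equation}
\beta\,\dot\Delta+d_x\dot\Delta(\xi)+d_y\dot\Delta(\xi')=0\quad\text{at }(\ell_r,\ell_s).
\label{eq:annihilate}
\end{equation}
Since the endpoints are not conjugate, there is a unique Jacobi field $Y$ along $\gamma$ with end values $\xi$ and $\xi'$. It is the variation field of $\gamma_{xy}$ in the direction $(\xi,\xi')$. It is everywhere orthogonal to $\gamma$, because $\langle Y,\gamma'\rangle$ is affine and vanishes at both ends.

In normal coordinates along $\gamma$, choose $a$ to vanish on $\gamma$ and to have gradient $\chi Y$ there, where $\chi\ge0$ is a nonzero cutoff supported in $O$. Differentiating (\ref{eq:xray}), we see that (\ref{eq:annihilate}) becomes
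\[
\int\chi\,\|Y\|^2\,w\,du=0 .
\]
Thus $Y$ vanishes on an interval. Being a Jacobi field, it vanishes identically, so $\xi=\xi'=0$. Next choose $a\ge0$, positive somewhere on $\gamma$. Then $\dot\Delta(\ell_r,\ell_s)<0$, and (\ref{eq:annihilate}) gives $\beta=0$.

So these deformations produce every variation of $(\Delta_{rs},v_{rs},v_{sr})$ while fixing the other coordinates. Summing over pairs proves the claim. Polynomial vector fields are dense in $C^2(\M_0,\R^q)$, and the target has finite dimension. Hence the derivative is already onto when restricted to the span of $\psi_1,\ldots,\psi_I$ for some $I$. That is, $(t,\ell)\in\Omega_I$.

Finally, fix $I$, $\ell$, and $t_{I+1},t_{I+2},\ldots$. The preimage of $\mathcal N$ under a submersion is null. By Fubini's theorem, $\{(t,\ell)\in\Omega_I:\jet(t,\ell)\in\mathcal N\}$ is null. Taking the union over $I$ and applying Fubini's theorem again completes the proof.
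\hfill$\Box$

\end{document}
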